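# INVISIBLE OUTLIERS IN LINEAR DISCRIMINANT ANALYSIS: MINIMAX ERROR UNDER A SMALL FRACTION OF ADAPTIVE CONTAMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the classification of two balanced Gaussian classes whose common covariance matrix has norm at most one and trace $c$ times the sample size. An adversary who has seen the training set replaces a fraction $\varepsilon$ of it. We give an explicit asymptotic lower bound on the error of every classifier. It is forced by outliers which, under a Gaussian prior on the class means, leave the law of the training set unchanged. For $\varepsilon$ below an absolute constant and $c\gtrsim\varepsilon\log(1/\varepsilon)$, the bound gives the minimax class-conditional error up to $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ in the argument of the Gaussian tail, uniformly in $c$ and in the distance between the means. The matching rule is linear and uses $\varepsilon$, $c$ and this distance. At fixed $c$ and distance, contamination therefore costs an explicit multiple of $\sqrt\varepsilon$ as $\varepsilon\to0$. At fixed small $\varepsilon$, when $c$ and the squared distance grow proportionally, we obtain the exact error exponent and breakdown threshold, both attained in polynomial time. Outliers independent of the clean data are provably much less harmful.

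***Index Terms*—** Robust classification, linear discriminant analysis, adaptive contamination, minimax error

## 1. INTRODUCTION

Linear discriminant analysis (LDA) learns a separating hyperplane from labeled data. When the dimension is comparable to the sample size, its error on clean data has explicit deterministic limits [1, 2]. Auguin, Morales-Jimenez and McKay [3, 4] showed that these limits persist, up to a change of regularization parameter, when the sample covariance matrix is replaced by Tyler's estimator or a related M-estimator. In [3], simulations indicate a gain under one type of outliers, and the theory for corrupted data is left open. The underlying question is how well any classifier can do when nothing is known about the outliers.

Existing results do not answer it. The random matrix analysis in [5] describes particular covariance estimators in the presence of outliers. Minimax theory shows that a contaminated Gaussian mean can be estimated with error of order $\sqrt c+\varepsilon$ [6, 7]. Such bounds contain unspecified constants, and they say nothing about classification once $\sqrt c$ exceeds the distance between the classes. On clean data, accurate classification remains possible far beyond that point [8]. The related task of recovering a clean sample mean from corrupted data is studied in [9].

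In this work, we answer the question for a small fraction of outliers that may depend on the clean data. The worst outliers turn out to be, essentially, those that cannot be seen at all. A fraction $\varepsilon$ of honest samples moves the estimated discriminant vector by about $\sqrt{\varepsilon c}$ in a random direction. The remaining estimation error also points in a direction that is random to the learner. An adversary can make these two directions coincide without altering the law of the data. We compute the resulting error, and prove that no other attack does more harm to a suitably filtered rule, up to a dimension-free remainder.

The closest earlier work is that of Canonne et al. [10], who separate adaptive from oblivious outliers in Gaussian mean testing. They remark that sample-size separations between noise models seem unlikely in classification. The two adversaries are also known to be equivalent up to a polynomial increase in sample size [11]. Our results give an unbounded separation for Gaussian classification. Our rule borrows randomized spectral filtering from [12], and the testing of sums of few samples and of Gram matrices from [10].

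*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $x_+=\max(x,0)$. $\Phi$ and $\phi$ are the standard normal distribution function and density. "With high probability" means with probability tending to one as $n\to\infty$.

## 2. DISCRIMINANT ANALYSIS WITH OUTLIERS

### 2.1. Model

There are $n$ training samples, with fixed labels $y_j\in\{\pm1\}$ and $n/2$ samples per class. The clean vectors are
$$x_j^\circ=\nu+y_j\mu+z_j\in\mathbb R^N,\qquad z_j\sim\mathcal N(0,\Sigma)\ \text{independent},$$
where $\nu$, $\mu$ and $\Sigma\succeq0$ are unknown. Fix $r,c>0$ and $\varepsilon\in(0,1)$.

**Assumption 1.** $N\ge\lfloor cn\rfloor$, $\|\Sigma\|\le1$, $|\operatorname{tr}\Sigma/n-c|\le n^{-1/4}$ and $|\,\|\mu\|-r|\le n^{-1/4}$.

For $\Sigma=I_N$, $c$ is the usual ratio of dimension to sample size.

**Assumption 2.** An adversary who knows the parameters and the clean sample replaces at most $k=\lfloor\varepsilon n/2\rfloor$ vectors in each class by arbitrary vectors. The learner observes the resulting pairs $(x_j,y_j)$.

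This covers spurious samples as well as samples placed in the wrong class. We call the outliers *oblivious* if their positions and values are independent of the clean sample. Huber's model with any rate below $\varepsilon$ is of this kind with high probability.

### 2.2. Classification error

A classifier is any rule, possibly nonlinear or randomized, that labels a clean test vector using the training set. Let $P_y$ be its error probability on class $y$, averaged over the training set. Define
$$R_n^{\max}=\inf\sup\max(P_+,P_-),\qquad R_n^{\rm tot}=\inf\sup\tfrac12(P_++P_-).$$
The infimum is over classifiers, and the supremum is over the parameters and adversaries allowed by Assumptions 1-2. We write $R^{\max}$ and $R^{\rm tot}$ for arbitrary limit points of these sequences. Note that $R_n^{\max}/2\le R_n^{\rm tot}\le R_n^{\max}\le1/2$.

For an index set $A$ with classes $A_+$ and $A_-$, let $\alpha_A\in\mathbb R^n$ equal $1/(2|A_\pm|)$ on $A_\pm$ and zero elsewhere. Let $\beta_A=(y_j\alpha_{A,j})_j$ and $x(u)=\sum_ju_jx_j$. Then
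$$g_A=x(\alpha_A),\qquad h_A=x(\beta_A)$$
are the midpoint and the half-difference of the two centroids of $A$.

The *centroid rule on $A$* labels $x$ by the sign of $\langle x-g_A,h_A\rangle$. It is the fully regularized member of the LDA family in [3]. On a clean sample with $\Sigma=I_N$, its error tends to $\Phi(-M_0)$, where $M_0=r^2/\sqrt{r^2+c}$ [2].

## 3. ROBUST LDA IN CORRUPTED DATA

### 3.1. A filtered discriminant rule

The filter compares the Gram matrix of the data with its clean counterpart. For $u\in\mathbb R^n$ with $\sum_ju_j=0$, set
$$K(u)=cn\|u\|^2+r^2\Big(\sum_jy_ju_j\Big)^2,\qquad Q(u)=\|x(u)\|^2-K(u).$$
Choose $\theta\in\{\varepsilon,1\}$ and put
$$\ell=\lceil\theta n\rceil,\qquad H=\theta\log(e/\theta),\qquad \delta=\sqrt{\varepsilon H},\qquad \eta=C_1\sqrt{H/c},$$
where $C_1$ is a large absolute constant.

For an integer $m\ge1$, let $\mathcal A_m(J)$ consist of the zero-sum vectors supported on $J$ that are constant on $J_+$ and on $J_-$ outside a set of at most $m\ell$ indices. Define
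$$\Lambda(J)=\max_{m\ge1}\ \max_{0\ne u\in\mathcal A_m(J)}\frac{|Q(u)|}{mK(u)}.\tag{1}$$

Start from $J=[n]=\{1,\dots,n\}$. While $\Lambda(J)>\eta$ and $|J|>n/2$, repeat:

1. Take a maximizer $u$ in (1) and draw an index $j$ with probability $u_j^2/\|u\|^2$.
2. Delete $j$ and the first remaining index of the other class.

The *filtered rule* is the centroid rule on the final set $J$. It uses $r$, $c$ and $\varepsilon$, but not $\Sigma$. For $\theta=1$, it solves at most $n$ eigenvalue problems, and $\delta=\sqrt\varepsilon$. For $\theta=\varepsilon$, it involves an exhaustive search, and $\delta=\varepsilon\sqrt{\log(e/\varepsilon)}$.

### 3.2. Asymptotic minimax performance

Let $\rho=c/(1-\varepsilon)$ and $s=\sqrt{r^2+\rho}$, and define
$$a=\frac{r^2\sqrt{r^2+c}}{s^2},\qquad p=\frac{r\rho\sqrt\varepsilon}{s^2},\qquad q=\frac{\rho\sqrt\varepsilon}{s}.$$
The adversary can force the two class margins to be $a-p\cos t\mp q\sin t$ for any $t$. The smallest such margin is
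$$M=a-\sqrt{p^2+q^2}=\frac{r^2\sqrt{r^2+c}-\rho\sqrt{\varepsilon(2r^2+\rho)}}{r^2+\rho}.\tag{2}$$
For the total error, define
$$E(d)=\max_t\ \frac12\sum_\pm\Phi(d-a+p\cos t\pm q\sin t).$$

**Theorem 1.** *[Invisible outliers] Let Assumptions 1-2 hold, with any $r,c>0$ and $\varepsilon\in(0,1)$. Then:*

*(i) $R^{\max}\ge\Phi(-M_+)$.*

*(ii) If $M\ge0$, then $R^{\rm tot}\ge E(0)$.*

*(iii) If $\varepsilon\ge r^2/(r^2+c)$, then $R^{\rm tot}=1/2$.*

*These bounds hold even if $\Sigma$ is known to be an orthogonal projection of rank $\lfloor cn\rfloor$. They are forced by attacks for which, under a Gaussian prior on $(\nu,\mu)$, the corrupted and clean training sets have exactly the same law.*

The theorem applies in particular to Tyler-LDA, with any regularization and any preliminary outlier detection. The next result shows that it is essentially sharp.

**Theorem 2.** *[Matching upper bound] There are absolute constants $\varepsilon_0,C_0>0$ with the following property. Let Assumptions 1-2 hold, with $\varepsilon\le\varepsilon_0$, $c\ge C_0H$ and $M\ge C_0\delta$. Then, uniformly over parameters and adversaries, the filtered rule satisfies*
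$$\max(P_+,P_-)\le\Phi(-M+C_0\delta)+o(1),\qquad \tfrac12(P_++P_-)\le E(C_0\delta)+o(1).$$

When $M<C_0\delta$, one can toss a coin. Hence, for every $r>0$, $\varepsilon\le\varepsilon_0$ and $c\ge C_0\varepsilon\log(e/\varepsilon)$,
$$\Phi(-M_+)\ \le\ R^{\max}\ \le\ \Phi\Big(-\big(M-C_0\varepsilon\sqrt{\log(e/\varepsilon)}\big)_+\Big).\tag{3}$$
The remainder in (3) depends on neither $r$ nor $c$. By comparison, the loss $\sqrt{p^2+q^2}$ in (2) is of order $\sqrt{\varepsilon c}$ when $c\ge r^2$.

The same rule avoids this loss when the outliers are oblivious.

**Theorem 3.** *[Oblivious outliers] Let Assumptions 1-2 hold with oblivious outliers, $\varepsilon\le\varepsilon_0$ and $c\ge C_0H$. If*
$$M'=\frac{r^2}{\sqrt{r^2+(1+C_0\varepsilon)c}}-C_0\delta$$
*is positive, then the filtered rule satisfies $\max(P_+,P_-)\le\Phi(-M')+o(1)$. On a clean sample, with high probability, the filter deletes nothing.*

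## 4. CONSEQUENCES

### 4.1. Fixed ratio, few outliers

Take $\theta=\varepsilon$. Since $a=M_0+O(\varepsilon)$ and $p,q=O(\sqrt\varepsilon)$, a Taylor expansion of Theorems 1-3 gives the following.

**Corollary 1.** *Fix $r,c>0$. As $\varepsilon\to0$,*
$$R^{\rm tot}=\Phi(-M_0)+\phi(M_0)\frac{rc}{r^2+c}\sqrt\varepsilon+O\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big),$$
$$R^{\max}=\Phi(-M_0)+\phi(M_0)\frac{c\sqrt{2r^2+c}}{r^2+c}\sqrt\varepsilon+O\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big).$$
*With oblivious outliers, both minimax errors are at most $\Phi(-M_0)+O(\varepsilon\sqrt{\log(1/\varepsilon)})$.*

The $\sqrt\varepsilon$ term is specific to high dimension. In fixed dimension, the effect of contamination on the total error of robust LDA is of second order in $\varepsilon$ [13].

As an illustration of the formulas, take $r=3$ and $c=10$. The clean error is $1.9\%$, and discarding $5\%$ of the sample at random raises it to $2.1\%$. By Theorem 1, $5\%$ of invisible outliers force a worst-case class-conditional error of about $8.6\%$ or more on every classifier.

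### 4.2. Fixed fraction of outliers, large ratio

For $c=\kappa r^2$, formula (2) reads $M=r\,b_\varepsilon(\kappa)$, where
$$b_\varepsilon(\kappa)=\frac{\sqrt{1+\kappa}-\kappa'\sqrt{\varepsilon(2+\kappa')}}{1+\kappa'},\qquad\kappa'=\frac{\kappa}{1-\varepsilon}.$$
The ratio $(1+\kappa)/(\kappa'^2(2+\kappa'))$ decreases strictly from $\infty$ to $0$. Thus $b_\varepsilon$ has a unique zero $\kappa^*(\varepsilon)$, and $\kappa^*(\varepsilon)\sim\varepsilon^{-1/2}$ as $\varepsilon\to0$. Taking $\theta=1$ in the theorems gives the next result.

**Corollary 2.** *Fix $\varepsilon\le\varepsilon_0$, and let $r\to\infty$ after $n\to\infty$.*

*(i) If $c=\kappa r^2$ with fixed $0<\kappa<\kappa^*(\varepsilon)$, then $r^{-2}\log R^{\max}$ and $r^{-2}\log R^{\rm tot}$ tend to $-b_\varepsilon(\kappa)^2/2$. The polynomial-time filtered rule attains this exponent.*

*(ii) If $c\ge\kappa^*(\varepsilon)r^2$, then $R^{\max}=1/2$ and $R^{\rm tot}\ge1/4$.*

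*(iii) With oblivious outliers, the error of the same rule tends to zero whenever $C_0\le c=o(r^4)$.*

Adaptive outliers thus create a sharp threshold at the sample size $n=\operatorname{tr}\Sigma/(\kappa^*r^2)\approx\sqrt\varepsilon\operatorname{tr}\Sigma/r^2$. With oblivious outliers, $n\gg\operatorname{tr}\Sigma/r^4$ suffices.

Some questions remain open. Our $\varepsilon_0$ is very small and has not been optimized. At fixed $(r,c,\varepsilon)$, the gap in (3) is not closed. The constants in Corollary 1 are attained here only by exhaustive search.

## 5. PROOF OF THEOREM 1

In this section, constants may depend on $r,c,\varepsilon$. Let $T=\lfloor cn\rfloor$. We work in the first $T$ coordinates, with $\Sigma=I_T$ there and all other coordinates zero. Draw independently
$$\nu\sim\mathcal N(0,I_T),\qquad\mu\sim\mathcal N(0,r^2I_T/T).$$
Assumption 1 holds with high probability, so it suffices to bound errors averaged over this prior. All laws below include this averaging.

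**The attack.** Choose a set $B$ of $k$ indices per class uniformly at random. Let $A=[n]\setminus B$ and $n'=n-2k$. Denote by $X_A^\circ$ and $X_B^\circ$ the corresponding parts of the clean sample. Gaussian conditioning gives
$$\nu=\lambda_\nu g_A+\sigma_\nu U_\nu,\qquad\mu=\lambda_\mu h_A+\sigma_\mu U_\mu,$$
where $U_\nu,U_\mu$ are independent standard Gaussian vectors, independent of $(B,X_A^\circ)$, and
$$\lambda_\nu=\frac{n'}{n'+1},\quad\sigma_\nu^2=\frac1{n'+1},\quad\lambda_\mu=\frac{r^2}{r^2+T/n'},\quad\sigma_\mu^2=\frac{\lambda_\mu}{n'}.$$

Write $g=g_{[n]}$ and $h=h_{[n]}$. In a clean sample, the law of $h$ given $(B,X_A^\circ)$ is $\mathcal N(\lambda h_A,\sigma^2I_T)$, with
$$\lambda=\frac{r^2+T/n}{r^2+T/n'},\qquad\sigma^2=\Big(\frac{r^2}{T}+\frac1n\Big)(1-\lambda).$$

Fix an angle $t$ and a sign $\xi$, and set $U=\cos t\,U_\mu+\xi\sin t\,U_\nu$. The adversary knows $U$. It draws the vectors indexed by $B$ from the conditional law of $X_B^\circ$ given $X_A^\circ$ and given
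$$h=\lambda h_A-\sigma U.\tag{4}$$
Since $U$ is standard Gaussian and independent of $(B,X_A^\circ)$, the value (4) has the correct conditional law. The corrupted sample $X$ therefore has the law of a clean sample, for every $B$, $t$ and $\xi$. In particular, $B$ is independent of $X$.

**The law of a test vector.** The vector $-\xi\sin t\,U_\mu+\cos t\,U_\nu$ is independent of $(B,X_A^\circ,U)$, and hence of $(B,X)$. By (4), a test vector of class $y$ can be written as
$$x=\lambda_\nu g_A+y\lambda_\mu h_A+\frac{y\sigma_\mu\cos t+\xi\sigma_\nu\sin t}{\sigma}(\lambda h_A-h)+z'.\tag{5}$$
Here $z'\sim\mathcal N(0,(1+O(1/n))I_T)$ is independent of $(B,X)$. Its Kullback-Leibler divergence from $\mathcal N(0,I_T)$ is $O(T/n^2)$, so we may take it to be standard. All scalar coefficients in (5) are bounded.

Condition on $X$. Averaging over $B$ turns $g_A$ into $g$ and $h_A$ into $h$. The conditional mean of $x$ is therefore
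$$\bar x=\lambda_\nu g+\Big[y\lambda_\mu-(y\sigma_\mu\cos t+\xi\sigma_\nu\sin t)\frac{1-\lambda}{\sigma}\Big]h,$$
and $x=\bar x+\zeta_B+z'$ with $\zeta_B=W^{\mathsf T}u_B$. The rows of $W$ are the training vectors centered within their classes. The vector $u_B$ is a linear combination of $\alpha_A-\alpha_{[n]}$ and $\beta_A-\beta_{[n]}$ with bounded deterministic coefficients.

We have $\mathbb Eu_B=0$ and $\|u_B\|^2=O(1/n)$. By exchangeability within each class and independence between the classes, $\Gamma=\operatorname{Cov}(u_B)$ has norm $O(n^{-2})$. Since $X$ has the clean law, $\|W\|=O(\sqrt n)$ with high probability. On this event, $\|\zeta_B\|=O(1)$ for all $B$. For an independent copy $B'$, we also have
$$\mathbb E\langle\zeta_B,\zeta_{B'}\rangle=0,\qquad\mathbb E\langle\zeta_B,\zeta_{B'}\rangle^2=\operatorname{tr}\big[(W^{\mathsf T}\Gamma W)^2\big]=O(1/n).$$
By the usual second-moment identity [14], the $\chi^2$ divergence of the law of $x$ from $\mathcal N(\bar x,I_T)$ equals $\mathbb E\exp\langle\zeta_B,\zeta_{B'}\rangle-1$. This is $O(1/n)$.

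Next, $\|h\|\to\sqrt{r^2+c}$ in probability, and
$$\lambda_\mu\to\frac{r^2}{s^2},\quad\sqrt T\sigma_\mu\to\frac{r\sqrt\rho}{s},\quad\sqrt T\sigma_\nu\to\sqrt\rho,\quad\frac{(1-\lambda)\|h\|}{\sqrt T\sigma}\to\frac{\sqrt{\varepsilon\rho}}{s}.$$
Given $X$, the law of $x$ is thus within total variation distance $o(1)$, in probability, of
$$\mathcal N\Big(\lambda_\nu g+\big[y(a-p\cos t)-\xi q\sin t\big]\frac{h}{\|h\|},\ I_T\Big).\tag{6}$$

**Conclusion.** The law of $X$ does not depend on $(y,\xi)$, so the problem reduces to testing $y$ in (6).

For (i), first let $M\ge0$. Choose $t$ with $p\cos t+q\sin t=\sqrt{p^2+q^2}$, and use the attack $\xi=y$ against class $y$. The two laws (6) have means at distance $2M$, so the average of the two errors is at least $\Phi(-M)-o(1)$. If $M<0$, the adversary uses a smaller fraction at which $M=0$. Such a fraction exists by continuity.

For (ii), take $\xi$ uniform and independent of $y$. The sufficient statistic $\langle x-\lambda_\nu g,h\rangle/\|h\|$ is then an equal mixture of the laws $\mathcal N(y(a-p\cos t\pm q\sin t),1)$. Both numbers $a-p\cos t\pm q\sin t$ are nonnegative, so the Bayes rule is the sign of this statistic. Maximizing its error over $t$ gives $E(0)$.

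For (iii), the adversary uses the fraction $r^2/(r^2+c)$, at which $a=p$, and takes $t=0$. Then (6) does not depend on $y$. ∎

## 6. PROOFS OF THEOREMS 2 AND 3

In this section, $C$ and all implied constants are absolute. We fix $C_1$ first, then take $C_0$ large and $\varepsilon_0$ small. In particular, $\eta\le1/2$. We often use $\eta\sqrt{\varepsilon c}=C_1\delta$. Terms that vanish as $n\to\infty$ are absorbed in those involving $\delta$ or $\eta$.

By declaring additional samples to be outliers, we may assume that each class has exactly $k$ of them. Write $J=G\cup O$, where $G$ contains the clean indices of $J$ and $O$ its outliers. We work on the event of Lemma 2, stated in the Appendix together with the notation $z(u)$ and $\mathcal U_m$.

### 6.1. Behavior of the filter

**Lemma 1.** *With high probability, the filter stops after $\tau n$ steps with $\tau\le201\varepsilon$, $\Lambda(J)\le\eta$ and $|O|/n\le\varepsilon-\tau/200+o(1)$.*

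*Proof.* Consider one of the first $202\varepsilon n$ steps. Then $n-|G|\le405\varepsilon n$ and $|O_\pm|\le|G_\pm|$. Let $(m,u)$ be the maximizer in (1), scaled so that $K(u)=1$. Thus $|Q(u)|=m\Lambda$ with $\Lambda=\Lambda(J)>\eta$. We claim that
$$\pi:=\sum_{j\in O}u_j^2\big/\|u\|^2\ge1/200.$$

Form $u'$ from $u$ by setting the entries on $O_\pm$ to zero and spreading their sum evenly over $G_\pm$. The difference $v=u-u'$ sums to zero on each class. By the Cauchy-Schwarz inequality,
$$K(v)=cn\|v\|^2\le2cn\sum_{j\in O}u_j^2\le2\pi.$$

The vector $u'$ is supported on clean samples, sums to zero, and belongs to $\mathcal U_{m+405}$. With $S=\sum_jy_ju_j'$, we have
$$Q(u')=(\|\mu\|^2-r^2)S^2+2S\langle\mu,z(u')\rangle+\|z(u')\|^2-cn\|u'\|^2.$$
For $C_1$ large enough, Lemma 2(a) yields
$$|Q(u')|\le C(m+405)\sqrt{H/c}\,K(u')\le m\eta K(u')/4.\tag{7}$$

Since $|O|\le\ell$, the vectors $u$ and $u'$ lie in one linear subspace contained in $\mathcal A_{m+1}(J)$. On that subspace $|Q|\le2m\Lambda K$, and the associated bilinear form obeys the corresponding bound.

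Suppose that $\pi<1/200$. Then $\sqrt{K(v)}\le0.1$ and $\sqrt{K(u')}\le1.1$, so
$$|Q(u)-Q(u')|\le2m\Lambda\sqrt{K(v)K(u+u')}\le0.42\,m\Lambda.$$
Also, (7) gives $|Q(u')|\le0.31\,m\Lambda$. This contradicts $|Q(u)|=m\Lambda$ and proves the claim.

Each of these steps thus deletes an outlier with conditional probability at least $1/200$. By Azuma's inequality, with high probability the first $i$ steps delete at least $i/200-n^{2/3}$ outliers, for every $i\le202\varepsilon n$ that is reached. There are at most $\varepsilon n$ outliers, and the lemma follows. ∎

On a clean sample, the calculation in (7) applies to every $u\in\mathcal A_m([n])$. The filter then deletes nothing, as asserted in Theorem 3.

### 6.2. Geometry of the retained sample

From now on, $J$ is the final set, so $|J|=(1-2\tau)n$. Put
$$h=h_G,\qquad w=h_J,\qquad b=w-h,\qquad e=g_G-\nu=z(\alpha_G),\qquad f=h-\mu=z(\beta_G),$$
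and let $\hat h=h/\|h\|$, $\hat w=w/\|w\|$. The margins of the two classes are $L\pm D$, where
$$L=\langle\mu,\hat w\rangle,\qquad D=\langle\nu-g_J,\hat w\rangle.$$
Since $\|\Sigma\|\le1$, the errors given the training set and $J$ are at most $\Phi(-(L\pm D))$ whenever these margins are positive.

The vectors $\beta_J$, $\beta_J-\beta_G$ and $\alpha_J-\alpha_G$ lie in one subspace contained in $\mathcal A_1(J)$, on which $|Q|\le\eta K$. The last two sum to zero on each class, so they are $K$-orthogonal to $\beta_J$. They share the value
$$K_b:=K(\beta_J-\beta_G)=\frac{cn}{4}\sum_\pm\frac{|O_\pm|}{|G_\pm||J_\pm|}\le\rho\Big(\varepsilon-\frac{\tau}{200}+o(1)\Big)(1+C\tau).\tag{8}$$
Moreover, $K(\beta_J)=r^2+c/(1-2\tau)\asymp s^2$. It follows that
$$\|w\|\asymp s,\qquad\big|\|b\|^2-K_b\big|\le\eta K_b,\qquad|\langle b,w\rangle|+|\langle g_J-g_G,w\rangle|=O(s\delta).\tag{9}$$
In particular,
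$$D=-\langle e,\hat w\rangle+O(\delta).\tag{10}$$

### 6.3. Proof of Theorem 2

Each deletion may lose clean data, but by (8) it also shrinks the displacement $b$. We show that the second effect dominates, so that $\tau=0$ is the worst case.

Put $\gamma=\delta+c\tau/s$ and $\omega=\delta/\sqrt c+\tau$. Then $\gamma\le\sqrt c\,\omega$ and $\omega=O(\sqrt\varepsilon)$. Since $n/2-k-\tau n\le|G_\pm|\le n/2-k$, Lemma 2(b) gives
$$\|e\|^2,\ \|f\|^2=\rho+O(c\omega),\qquad\langle e,f\rangle=O(c\omega),\qquad\langle\mu,e\rangle,\ \langle\mu,f\rangle=O(r\delta).$$
As $h=\mu+f$, we deduce
$$\|h\|=s+O(\gamma),\quad\langle\mu,\hat h\rangle=\frac{r^2}{s}+O(\gamma),\quad\langle f,\hat h\rangle=\frac\rho s+O(\gamma),\quad\langle e,\hat h\rangle=O(\gamma).\tag{11}$$

The hypothesis $M\ge0$ implies $a\ge q$. Hence $r^2\ge\rho\sqrt\varepsilon$, and
$$s^2/r^2\le2/\sqrt\varepsilon.\tag{12}$$
Let $F$ be the Gram matrix of the projections of $f$ and $e$ onto $h^\perp$, and let $F_0=\operatorname{diag}(\rho r^2/s^2,\rho)$. By (11), $F=F_0+O(c\omega)$. By (12),
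$$F\preceq\big(1+C\omega/\sqrt\varepsilon\big)F_0\preceq\big(1+C\eta+C\tau/\sqrt\varepsilon\big)F_0.\tag{13}$$

Write $\hat w=\cos\psi\,\hat h+\sin\psi\,\hat v$, with $\hat v$ a unit vector orthogonal to $h$. Since $\|b\|<\|h\|$, we can take $0\le\psi<\pi/2$, with $\sin\psi\le\|b\|/\|h\|$. From (8), (9) and (11),
$$\sin^2\psi\le\frac{\varepsilon\rho}{s^2}\Big(1-\frac{\tau}{200\varepsilon}+C\eta+C\tau\Big).\tag{14}$$
For small $\varepsilon_0$, the bracket is at most $1+C\eta$. Since $s^2-\varepsilon\rho=r^2+c$, this gives $(r^2/s)\cos\psi\ge a-C\delta$.

Let $d_1=\sin\psi\,|\langle f,\hat v\rangle|$ and $d_2=\sin\psi\,|\langle e,\hat v\rangle|$. Because $\langle\mu,\hat v\rangle=-\langle f,\hat v\rangle$, equations (10) and (11) yield
$$L\ge a-d_1'-C\delta,\qquad|D|\le d_2'+C\delta,\qquad\text{where }d_i'=d_i+Cc\tau/s.\tag{15}$$

Consider the norm $|d|_*=\sqrt{(d_1/p)^2+(d_2/q)^2}$ on $\mathbb R^2$. Since $\operatorname{diag}(p^2,q^2)=(\varepsilon\rho/s^2)F_0$, inequalities (13) and (14) give
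$$|d|_*^2\le1-\frac{\tau}{200\varepsilon}+C\eta+\frac{C\tau}{\sqrt\varepsilon}.$$
For small $\varepsilon_0$, it follows that $|d|_*\le1+C\eta-\tau/(800\varepsilon)$. On the other hand, $p\le q$ and (12) give
$$|d'-d|_*\le\frac{Cc\tau}{sp}\le C\tau\varepsilon^{-3/4}\le\frac{\tau}{800\varepsilon},$$
again for small $\varepsilon_0$. Therefore $|d'|_*\le1+C\eta$, whatever the value of $\tau$.

Since $\eta(p+q)=O(\delta)$, (15) now shows that for some $t\in[0,\pi/2]$,
$$L\ge a-p\cos t-C\delta,\qquad|D|\le q\sin t+C\delta.$$
Both margins are at least $M-2C\delta$, which is positive if $C_0>2C$. This proves the first bound.

For $L\ge0$, the function $\Phi(-L-D)+\Phi(-L+D)$ decreases in $L$ and increases in $|D|$. This proves the second bound. All exceptional probabilities vanish uniformly over parameters and adversaries. ∎

### 6.4. Proof of Theorem 3

Sections 6.1 and 6.2 did not use the condition on $M$. Let $\beta'$ equal $\beta_J$ on $G$ and zero elsewhere. Then
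$$w=\mu+z(\beta')+Y,\qquad Y=\frac1{|J|}\sum_{j\in O}y_j(x_j-\nu-y_j\mu).$$
We have $Y=b+z(\beta_G-\beta')$ and $\|\beta_G-\beta'\|=O(\varepsilon/\sqrt n)$. By (8), (9) and Lemma 2(a), $\|Y\|=O(\sqrt{\varepsilon c})$.

Condition on the positions and values of the outliers. For each fixed balanced set $J$ with $n-|J|\le402\varepsilon n$, the vector $Y$ is deterministic. By obliviousness, $\langle e,Y\rangle$ and $\langle f,Y\rangle$ are centered Gaussian variables with variance at most $C\|Y\|^2/n$. There are at most $\exp(CnH)$ such sets. A union bound shows that, with high probability, the set chosen by the filter satisfies
$$|\langle e,Y\rangle|+|\langle f,Y\rangle|\le C\sqrt H\,\|Y\|=O(\sqrt c\,\delta).$$

Now $\langle\alpha_G,\beta'\rangle=0$ and $\langle\beta_G,\beta'\rangle=1/|J|$. With $c'=c/(1-2\tau)$, Lemma 2(b) gives
$$\langle e,w\rangle=O(s\delta),\qquad\langle f,w\rangle=c'+O(s\delta).$$
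Also, $cn\|\beta_G\|^2-K_b=c'$. By (9) and Lemma 2(b),
$$\|w\|^2=\|h\|^2+2\langle b,w\rangle-\|b\|^2=r^2+c'+O(s\delta).$$
Consequently,
$$\langle\mu,w\rangle=\|w\|^2-\langle b,w\rangle-\langle f,w\rangle=r^2+O(s\delta).$$
Thus $L=r^2/\sqrt{r^2+c'}+O(\delta)$, and $D=O(\delta)$ by (10). Since $c'\le(1+C\varepsilon)c$, the theorem follows. ∎

## APPENDIX

Let $z(u)=\sum_ju_jz_j$. Let $\mathcal U_m$ be the set of $u\in\mathbb R^n$ that are constant on each class outside a set of at most $m\ell$ indices. Call $u\in\mathcal U_{405}$ *nearly flat* if it is within distance $40\sqrt{\varepsilon/n}$ of $\alpha_{[n]}$ or of $\beta_{[n]}$. For small $\varepsilon_0$, the vectors $\alpha_G$, $\beta_G$ and $\beta'$ above are nearly flat.

**Lemma 2.** *Let Assumption 1 hold and $H\le c$. The following hold with high probability, uniformly over the parameters and with absolute constants.*

*(a) For all $m\ge1$ and $u\in\mathcal U_m$,*
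$$\big|\|z(u)\|^2-cn\|u\|^2\big|\le Cmn\sqrt{cH}\,\|u\|^2,\qquad|\langle\mu,z(u)\rangle|\le Cmr\sqrt{nH}\,\|u\|.$$

*(b) For all nearly flat $u$ and $v$,*
$$\langle z(u),z(v)\rangle=cn\langle u,v\rangle+O(\sqrt c\,\delta),\qquad\langle\mu,z(u)\rangle=O(r\delta).$$

*Proof.* For a fixed unit vector $u$, we have $z(u)\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le1$. The Laurent-Massart inequality [15] and the Gaussian tail bound give, with probability at least $1-4\exp(-t)$,
$$\big|\|z(u)\|^2-\operatorname{tr}\Sigma\big|\le2\sqrt{t\operatorname{tr}\Sigma}+2t,\qquad|\langle\mu,z(u)\rangle|\le\|\mu\|\sqrt{2t}.$$

The set $\mathcal U_m$ is a union of at most $\exp(CmnH)$ subspaces of dimension at most $m\ell+2$. The unit sphere of each has a $1/4$-net with at most $9^{m\ell+2}$ points. Such a net controls linear and quadratic forms up to a factor of two. Taking $t=C'mnH$ with $C'$ large and summing over $m$ proves (a), since $H\le c$ and $\operatorname{tr}\Sigma-cn=o(n)$.

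For (b), write $u=u_0+u_1$ and $v=v_0+v_1$, where $u_0,v_0\in\{\alpha_{[n]},\beta_{[n]}\}$ and $\|u_1\|,\|v_1\|\le40\sqrt{\varepsilon/n}$. By Chebyshev's inequality, $\langle z(u_0),z(v_0)\rangle-cn\langle u_0,v_0\rangle$ and $\langle\mu,z(u_0)\rangle$ tend to zero in probability.

The four vectors lie in one subspace contained in $\mathcal U_{810}$. By (a) and polarization, the remaining bilinear terms are $O(n\sqrt{cH}\cdot\sqrt\varepsilon/n)=O(\sqrt c\,\delta)$. The remaining linear term is $O(r\delta)$. ∎
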